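# Spatial prediction via the kernel method: the best error attainable with nonnegative kernels under a random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel prediction of a stationary process with continuous covariance, observed without noise at independent random locations. The target is a point where the design density is positive and continuous. For bounded, compactly supported kernels, we obtain the mean-squared error with a relative remainder that is uniform over all such covariances. We then minimize the error over all nonrandom nonnegative weight functions, assuming that the correlation is below one at nonzero lags. The minimum has the order of the value of a convex problem, and is asymptotically equal to that value for mean-square differentiable processes in dimension $d\ge2$. For twice mean-square differentiable processes, it is of order $1/(n\log n)$ when $d=2$ and $n^{-4/(d+2)}$ when $d\ge3$. We find the exact constants and show that kernels with an inverse-square singularity attain them.

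**Keywords:** kernel method; prediction; random design; optimal kernel; inverse distance weighting.

**AMS Subject Classification:** 62G05; 62M30.

## 1. Introduction

Spatial data are often turned into maps by averaging nearby observations. Kriging gives the best linear weights, but needs a covariance model [14]. The kernel method avoids that model, at the price of choosing a kernel and a bandwidth. It is therefore natural to ask how small its error can be made.

Menezes, Ferreira and García-Soidán [11, Theorem 3.1] studied the kernel predictor under a random design, for a covariance $C$ with three continuous derivatives near zero. For a bandwidth $h$, their expansion has terms in $n^{-1}h^{2-d}$ and $h^2$, and a remainder $o(n^{-1}h^{2-d}+h^2)$. The coefficient of $h^2$ is linear in $\nabla C(0)$, which vanishes because $C$ is even. Thus, when $nh^d\to\infty$, the expansion says only that the error is $o(h^2)$, and it does not determine a bandwidth.

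Much related work concerns the inverse distance weights of Shepard [13]. Their deterministic rates are studied in [6], and their design-based consistency in [7]. For noisy data, singular kernels can be consistent [4, 12] and rate optimal [2], while the classical optimal shape is Epanechnikov's [5]. Noiseless data at random points are treated in [1] and, for nearest neighbour averages, in [3, Chapter 15]. We do not claim the order $n^{-4/(d+2)}$ of ordinary local averaging as new. However, we know of no earlier result giving, for a given covariance, the smallest error over all kernels.

Our first result replaces the expansion of [11] by one with relative error $O((nh^d)^{-1/2})$, valid without differentiability. The main result, Theorem 3.2, determines the order of the best error over all nonnegative weight functions, for every continuous covariance with $C(u)<C(0)$ at $u\ne0$. The weights may be singular and may depend on $n$, on the covariance and on the design density. For differentiable processes with $d\ge2$, the theorem also gives the constant.

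One consequence is simple to state. Take an isotropic, twice mean-square differentiable process in the plane and a design density that is Lipschitz at the target. Then inverse-square weighting with search radius $n^{-1/4}$ is asymptotically the best nonnegative kernel predictor. This rule involves no unknown quantity, and it gains a factor of order $\log n$ over bounded kernels with the usual bandwidths.

The proofs use three known tools: the effective kernel of a weighted average [9, 10], the Laplace representation of its denominator [10, 12], and Hájek's projection [8].

Section 2 lists the hypotheses and Section 3 contains the general results. Optimal kernels are derived in Section 4, and isotropic models are treated in Section 5. Three lemmas are proved in Appendix A.

## 2. Hypotheses

We place the prediction point at the origin. The first two conditions are assumed throughout.

**(H1)** $\{Z(u):u\in\mathbb R^d\}$ is second-order stationary, with continuous covariance $C(u)=\int e^{i\omega\cdot u}F(d\omega)$. We write $\sigma^2=C(0)$ and $q(u)=2\{C(0)-C(u)\}$.

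**(H2)** The locations $X_1,\dots,X_n$ are independent of each other and of $Z$. Their common density $f$ vanishes outside a bounded set $D$, and is continuous and positive at $0$. We write $N=nf(0)$.

The next condition excludes periodicity. It is assumed everywhere except in Theorem 3.1.

**(H3)** $q(u)>0$ for all $u\neq0$.

The last condition is used only when the kernel is fixed.

**(H4)** $K$ is a bounded, compactly supported density, $h\to0$ and $nh^d\to\infty$.

The requirement $nh^d\to\infty$ is absent from [11]. Without it, the probability of an empty window does not tend to zero.

Below, $c$ denotes a positive constant, independent of $n$, which may change from line to line. Also, $L=\log n$, and $v_d$ is the volume of the unit ball.

## 3. Main results

For a measurable $W:\mathbb R^d\to[0,\infty)$, consider

$$\hat Z_W=\sum_{i=1}^np_iZ(X_i),\qquad p_i=\frac{W(X_i)}{\sum_jW(X_j)}.$$

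If the denominator vanishes, all the weight goes to the nearest location. The predictor of [11] corresponds to $W(u)=K(u/h)$. Define

$$R_n(W)=\mathrm E\big[(\hat Z_W-Z(0))^2\big],\qquad R_n^*=\inf_WR_n(W).$$

We regard $Y(u)=Z(u)-Z(0)$ as an element of the Hilbert space of square-integrable variables, so that $\|Y(u)\|^2=q(u)$. From now on, $\mathrm E$ and $\mathrm{Var}$ refer to the locations, with $\mathrm{Var}\,\xi=\mathrm E\|\xi-\mathrm E\xi\|^2$. Writing $Y_i=Y(X_i)$ and $e=\sum_ip_iY_i$, we have $R_n(W)=\mathrm E\|e\|^2$.

For an integrable function $g$, put

$$B(g)=\Big\|\int gY\Big\|^2=\int\Big|\int(1-e^{i\omega\cdot u})g(u)\,du\Big|^2F(d\omega).$$

If $g$ vanishes wherever $f$ does, also put

$$V_n(g)=\frac1n\int\frac{g^2q}{f},\qquad J_n(g)=B(g)+V_n(g),\qquad \delta_n(g)=\frac1n\int\frac{g^2}{f}.$$

### 3.1. *The error of a given kernel*

**Theorem 3.1:** *Assume H1, H2 and H4. Let $W(u)=K(u/h)$ and $g_h=Wf/\int Wf$. Then*

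$$R_n(W)=\{B(g_h)+V_n(g_h)\}\,\{1+O((nh^d)^{-1/2})\},$$

*uniformly over all covariances satisfying H1.*

**Proof:** Let $m=nh^d$ and $\bar q=\sup_{|u|\le h}q(u)$. Since $\sqrt q$ is subadditive, $q(u)\le(1+|u|/h)^2\bar q$. Put

$$U_i=\frac{W(X_i)}{n\int Wf},\qquad S=\sum_iU_i,\qquad T=\sum_iU_iY_i.$$

Then $\mathrm ES=1$, $\|\mathrm ET\|^2=B(g_h)$ and $\mathrm E\|T\|^2=J_n(g_h)-B(g_h)/n$. As $T=Se$, even when $S=0$,

$$e-T=(1-S)\,\mathrm ET+(1-S)(T-\mathrm ET)+(1-S)^2e.$$

Since $U_i\le c/m$, we have $n\mathrm EU_1^j\le(c/m)^{j-1}$. Expanding the moments of the independent sums gives

$$\mathrm E(1-S)^8\le cm^{-4},\qquad \mathrm E\|T-\mathrm ET\|^4\le c\bar q^2m^{-2}.$$

Moreover, $\|e\|\le c\bar q^{1/2}(1+\min_i|X_i|/h)$, and H2 gives $\mathrm P(\min_i|X_i|>t)\le\exp(-cnt^d)$. Hence $\mathrm E\|e\|^4\le c\bar q^2$. By the Cauchy–Schwarz inequality,

$$\mathrm E\|e-T\|^2\le cB(g_h)/m+c\bar q/m^2.$$

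The theorem follows from the triangle inequality once we show that $\bar q\le cmV_n(g_h)$.

Take a set $A$ of positive measure on which $K$ is bounded below. For all sufficiently small $v$, the set $A\cap(A-v)$ has at least half the measure of $A$. Integrating $q(hv)\le2q(hz)+2q(h(z+v))$ over $z$ in this set gives

$$q(hv)\le c\int K(z)^2q(hz)\,dz\le cmV_n(g_h).$$

Subadditivity extends this bound to $|v|\le1$. None of the constants depends on $C$. □

**Remark 1:** Suppose also that H3 holds, $\int|\omega|^4F(d\omega)<\infty$, $K$ is even and $f$ is differentiable at $0$. Write

$$\Sigma=\int\omega\omega'F(d\omega)=-\nabla^2C(0),\qquad M_K=\int zz'K(z)\,dz,\qquad \ell=M_K\nabla f(0)/f(0).$$

The inner integral in $B(g_h)$, divided by $h^2$, tends to $\omega'M_K\omega/2-i\omega'\ell$ and is bounded by $c(|\omega|+|\omega|^2)$. Dominated convergence gives

$$R_n(W)\sim h^4\Big\{\frac14\int(\omega'M_K\omega)^2F(d\omega)+\ell'\Sigma\ell\Big\}+\frac{h^{2-d}}{N}\int K(z)^2z'\Sigma z\,dz.\tag{1}$$

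The last term agrees with the first term in [11]. For $d\ge3$, the best bandwidth has order $n^{-1/(d+2)}$. For $d=2$, the error is at least $c/n$ for every bandwidth allowed by H4.

### 3.2. *The best error over all kernels*

Let $\mathcal G_n$ be the set of even probability densities on the unit ball that are bounded by $2N$. Define

$$Q_n(g)=B(g)+\frac1N\int g^2q,\qquad \Lambda_n=\inf_{g\in\mathcal G_n}Q_n(g).$$

Unlike the minimization of $R_n(W)$, this is a convex quadratic problem.

**Theorem 3.2:** *Assume H1–H3.*

*(i) For every $d\geq1$, $R_n^*\asymp\Lambda_n$. For $d\ge2$, there is an absolute constant $c_0$ such that*

$$\frac14\le\liminf_n\frac{R_n^*}{\Lambda_n}\le\limsup_n\frac{R_n^*}{\Lambda_n}\le c_0.$$

*(ii) We have $R_n^*/\Lambda_n\to1$ whenever*

$$n\,\mathrm P\{q(X_1)\le M\Lambda_n\}\to0\quad\text{for every }M>0.\tag{2}$$

*(iii) Condition (2) holds if $d\ge2$ and $\int|\omega|^2F(d\omega)<\infty$, that is, if $Z$ is mean-square differentiable.*

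Condition (2) says that $\Lambda_n$ is negligible, in probability, compared with the error $\min_iq(X_i)$ of the best single observation.

The proof rests on two finite-sample inequalities, established in Appendix A. The first needs no moment or shape condition on the weights.

**Lemma 3.3:** *Let $W>0$, $n\ge2$ and $R=R_n(W)$. Put $g(u)=nf(u)\mathrm E[p_1\mid X_1=u]$ and $\kappa=\mathrm E\sum_ip_i^2$. Then $g$ is a probability density, $g\le nf$, $B(g)\le R$, and*

$$\sqrt{(1-1/n)J_n(g)}\le\sqrt R+\sqrt{\kappa\,(R+2\sigma\sqrt R/n)},\qquad \kappa\le\min\{1,192\,\delta_n(g)\}.$$

**Lemma 3.4:** *Let $W\geq0$ and $G=Wf$, with $\delta=\delta_n(G)<\infty$. Put $\Psi(s)=n\mathrm E[1-e^{-sW(X_1)/n}]$. For $n\ge4$ and $s_0>0$,*

$$R_n(W)\le J_n(G)\int_0^{2s_0}s(1+s\sqrt\delta)^2e^{-(1-2/n)\Psi(s)}ds+8\sigma^2e^{-\Psi(s_0)}.$$

*The integral is at most $1+o(1)$ along any sequence for which $\delta\to0$, $\liminf\int G\ge1$ and $\Psi(s)\ge cs^{1/4}-1$ on $[0,2s_0]$.*

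We also need four elementary facts.

**(a)** By subadditivity, $q(ju)\le j^2q(u)$ for positive integers $j$. Choosing $j$ with $1\le|ju|\le2$ for small $u$, H3 gives $q(u)\ge c|u|^2$ on bounded sets. Moreover,

$$\int gq=-2\,\mathrm{Cov}\Big(Z(0),\int gY\Big)\le2\sigma\sqrt{B(g)}.\tag{3}$$

Hence, for $g\ge0$ supported in a fixed bounded set,

$$\int_{|u|>t}g\le c\sqrt{B(g)}/t^2.\tag{4}$$

**(b)** $\sqrt{Q_n}$ is a seminorm invariant under reflection, so taking the even part does not increase it. For even $g$, the inner integral in $B(g)$ is $\int(1-\cos\omega\cdot u)g(u)du$. Thus $Q_n$ is monotone on nonnegative even functions. For such functions and positive integers $j$, the inequality $1-\cos jt\le j^2(1-\cos t)$ gives

$$Q_n\big(j^{-d}g(\cdot/j)\big)\le j^4Q_n(g).\tag{5}$$

**(c)** Define

$$b(h)=\int\min(1,h^4|\omega|^4)F(d\omega).$$

This function is positive and nondecreasing, it tends to zero with $h$, and $b(h)/h^4$ is nonincreasing. For even $g\ge0$, Minkowski's inequality gives

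$$\sqrt{B(g)}\le2\int g(u)\sqrt{b(|u|)}\,du.\tag{6}$$

**(d)** The uniform density on a ball of volume $1/N$ shows that $\Lambda_n\to0$. Conversely, every $g\in\mathcal G_n$ has mass at least $3/4$ outside the ball of radius $\rho_0=(8Nv_d)^{-1/d}$. Therefore $\int g^2|u|^2\ge(9/16)/\int_{\rho_0<|u|\le1}|u|^{-2}du$, and

$$\Lambda_n\ge cn^{-2}\quad(d=1),\qquad\Lambda_n\ge c/(nL)\quad(d\ge2).\tag{7}$$

**Proof of Theorem 3.2:** Put $r=\Lambda_n^{1/8}$. On the ball of radius $r$, $f/f(0)\to1$ uniformly.

*Upper bound.* Choose $g\in\mathcal G_n$ with $Q_n(g)\sim\Lambda_n$. The weights $g/f$ may have a small sum with appreciable probability. We correct this by adding dilations of $g$.

Fix $\varepsilon\in(0,1]$ and let $k$ be the largest integer with $2^k\le\Lambda_n^{-1/16}$. Set

$$g_j(u)=2^{-jd}g(2^{-j}u)\mathbf 1_{\{|u|\le r\}},\qquad G=g_0+\varepsilon\sum_{j=1}^k8^{-j}g_j,\qquad W=G/f.$$

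By (4), $\int g_j\ge1-c\Lambda_n^{1/8}$ for $0\le j\le k$. By (b), $\sqrt{Q_n(g_j)}\le4^j\sqrt{Q_n(g)}$. Hence, for large $n$,

$$J_n(G)\le(1+\varepsilon)^2(1+o(1))\Lambda_n,\qquad \delta_n(G)\le\frac2N\int g^2\le4.$$

Let $0\le j\le k$ and $s\ge16^j/\varepsilon$. Then $sW/n\ge y$, where $y=2^jg_j/(nf)\le3$. Since $1-e^{-y}\ge y/4$ on $[0,3]$,

$$\Psi(s)\ge\frac{2^j}4\int g_j\ge\frac{2^j}8.$$

Take $s_0=16^k/\varepsilon$. It follows that $\Psi(s)\ge(\varepsilon s)^{1/4}/16-1$ on $[0,2s_0]$ and that $e^{-\Psi(s_0)}=o(\Lambda_n)$. With $\varepsilon=1$, Lemma 3.4 gives, in every dimension,

$$\limsup_n R_n^*/\Lambda_n\le c_0:=4\int_0^\infty s(1+2s)^2e^{1/2-s^{1/4}/32}ds.$$

Now assume (2). For each $M$, the set $\{|u|\le1:q(u)\le M\Lambda_n\}$ shrinks to the origin. Splitting the integral according to this set gives, for large $n$,

$$\frac1N\int g^2\le8n\,\mathrm P\{q(X_1)\le M\Lambda_n\}+\frac{Q_n(g)}{M\Lambda_n}.$$

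Thus $\delta_n(G)\to0$. Lemma 3.4 then gives $\limsup R_n^*/\Lambda_n\le(1+\varepsilon)^2$, and $\varepsilon$ is arbitrary.

*Lower bound.* It suffices to consider positive weights. Indeed, $R_n(W+\eta e^{-t|u|})\to R_n(W)$ by bounded convergence, on letting first $\eta\to0$ and then $t\to\infty$.

Choose $W>0$ with $R=R_n(W)\le R_n^*+o(\Lambda_n)$, so that $R=O(\Lambda_n)$. Let $g$ be the density in Lemma 3.3. By (4), its mass outside the ball of radius $r$ tends to zero. Restrict its even part to that ball and normalize. Since $g\le nf$, the result belongs to $\mathcal G_n$ for large $n$. By (b), $\Lambda_n\le(1+o(1))J_n(g)$. Therefore

$$(1-o(1))\sqrt{\Lambda_n}\le\sqrt R+\sqrt{\kappa\,(R+2\sigma\sqrt R/n)}.\tag{8}$$

By (7), $1/n=O(\sqrt{\Lambda_n})$, so (8) keeps $R/\Lambda_n$ away from zero. For $d\ge2$ we have $1/n=o(\sqrt{\Lambda_n})$, and (8) gives $\liminf R/\Lambda_n\ge1/4$. This proves (i).

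Lemma 3.3 also shows that $V_n(g)=O(\Lambda_n)$. Since $g\le nf$,

$$\delta_n(g)\le n\,\mathrm P\{q(X_1)\le M\Lambda_n\}+\frac{V_n(g)}{M\Lambda_n}.$$

Under (2), it follows that $\delta_n(g)\to0$, and hence $\kappa\to0$. Now (8) completes the proof of (ii).

*Differentiable processes.* Here $q(u)\le c|u|^2$, and $b(h)=o(h^2)$ by dominated convergence. Let $\rho=n^{-1/d}$, and take the density proportional to $|u|^{-2}$ on $\rho<|u|<t\rho$. For a large fixed $t$, it belongs to $\mathcal G_n$ for all large $n$. By (6),

$$\Lambda_n\le4b(t\rho)+c\rho^2/\log t,$$

where $c$ does not depend on $t$. Hence $\Lambda_n=o(n^{-2/d})$. By (a), the event in (2) forces $|X_1|=o(n^{-1/d})$, which proves (iii). □

## 4. Optimal kernels and bandwidths

In this section $d\ge2$ and $Z$ is mean-square differentiable, so $R_n^*\sim\Lambda_n$. With $\Sigma$ as in Remark 1, we have $q(u)\le u'\Sigma u$. By (a), $\Sigma$ is positive definite, and $q(u)\sim u'\Sigma u$ as $u\to0$.

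The optimal kernels are unbounded. We handle them with the following consequence of Lemma 3.4, proved in Appendix A.

**Lemma 4.1:** *Let $W=W_n\ge0$ and $\rho=\rho_n\to0$. Suppose that $G$ is a probability density proportional to $Wf\mathbf 1_{\{|u|>\rho\}}$, and put $U=G/(nf)$. If $\sup U\to0$ and $\int_{\{U\le L^{-2}\}}G\ge1/2$, then*

$$\sqrt{R_n(W)}\le(1+o(1))\sqrt{J_n(G)}+O\big(\sqrt{n\rho^{d+2}}+n^{-1}\big).$$

### 4.1. *The plane*

**Theorem 4.2:** *Assume H1–H3, $d=2$ and $\int|\omega|^2F(d\omega)<\infty$. For $2<\alpha\le4$, put*

$$\beta_\alpha=\frac{\alpha}{\alpha-2}\,\frac{\sqrt{\det\Sigma}}{\pi f(0)}.$$

*(i) If $b(h)\ge ch^\alpha$ for small $h$, then $\liminf\,(n\log n)R_n^*\ge\beta_\alpha$.*

*(ii) If $b(h)=O(h^\alpha)$, then $\limsup\,(n\log n)R_n(W)\le\beta_\alpha$ for*

$$W(u)=\frac{\mathbf 1\{|u|\le n^{-1/\alpha}\}}{f(u)\,u'\Sigma u}.$$

*The factor $f(u)$ may be omitted if $f(u)-f(0)=O(|u|)$.*

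*In particular, if $\int|\omega|^4F(d\omega)<\infty$, both parts apply with $\alpha=4$, and*

$$R_n(W)\sim R_n^*\sim\frac{2\sqrt{\det\Sigma}}{\pi f(0)\,n\log n}.$$

**Proof:** Put $h=n^{-1/\alpha}$ and $\rho=n^{-1/2}L^{-1/3}$. In polar coordinates,

$$I:=\int_{\rho<|u|\le h}\frac{du}{u'\Sigma u}=\frac{2\pi\log(h/\rho)}{\sqrt{\det\Sigma}},\qquad\text{so that}\qquad\frac1{NI}\sim\frac{\beta_\alpha}{nL}.$$

(i) It suffices to bound $Q_n(g)$ from below along subsequences with $g\in\mathcal G_n$ and $Q_n(g)=O(1/(nL))$. Then $\int g^2|u|^2\le c/L$. The mass of $g$ in $|u|\le\rho$ is at most $2N\pi\rho^2\to0$. We claim that its mass $\theta_n$ in $|u|>h$ also tends to zero.

For $\omega\ne0$ and $0<\tau<1$, let

$$E_\omega=\{h<|u|\le1:\ 1-\cos\omega\cdot u\le\tau^2\min(1,h^2|\omega|^2)\}.$$

For $t\ge h$, the part of $E_\omega$ in $|u|\le2t$ is covered by at most $c(1+t|\omega|)$ strips of width $c\tau\min(|\omega|^{-1},t)$. Its area is therefore at most $c\tau t^2$. Summing over dyadic annuli gives $\int_{E_\omega}|u|^{-2}du\le c\tau L$. By Cauchy–Schwarz, $\int_{E_\omega}g\le c\sqrt\tau$, with $c$ independent of $\omega$ and $\tau$. Consequently,

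$$B(g)\ge\tau^4(\theta_n-c\sqrt\tau)_+^2\,b(h).$$

Since $b(h)\ge c/n$ and $B(g)=o(1/n)$, we get $\limsup\theta_n\le c\sqrt\tau$ for every $\tau$. This proves the claim.

The annulus $\rho<|u|\le h$ thus carries mass $1-o(1)$. Cauchy–Schwarz on this annulus gives $Q_n(g)\ge(1-o(1))/(NI)$, as required.

(ii) For either version of $W$, the density in Lemma 4.1 is $G(u)=(1+o(1))/(I\,u'\Sigma u)$, uniformly on the annulus. Hence $V_n(G)\sim1/(NI)$. The odd part of $G$ is zero in the first version, and is bounded by $c|u|G(u)$ in the second. Apply (6) to the even part and $\|Y(u)\|\le c|u|$ to the odd part. This gives

$$\sqrt{B(G)}\le c\int G(u)|u|^{\alpha/2}du\le ch^{\alpha/2}/L,$$

so $B(G)=O(1/(nL^2))$.

Finally, $U(u)\le c/(nL|u|^2)\le cL^{-1/3}$ on the annulus. The set $\{U\le L^{-2}\}$ contains the region $|u|^2\ge cL/n$, whose $G$-mass tends to one. As $n\rho^4=o(1/(nL))$, Lemma 4.1 gives the result.

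The last assertion follows from $b(1)h^4\le b(h)\le h^4\int|\omega|^4F(d\omega)$ for $h\le1$. □

**Remark 2:** Suppose that $C$ has three continuous derivatives near zero, as in [11]. Then

$$4\int(1-\cos\omega\cdot u)^2F(d\omega)=4q(u)-q(2u)=O(|u|^3).$$

Averaging over $|u|\le h$ gives $b(h)=O(h^3)$. Under H1–H3 with $d=2$, all limit points of $(n\log n)R_n^*$ therefore lie in $[\beta_4,\beta_3]$.

### 4.2. *Dimension three and higher*

Assume that $\int|\omega|^4F(d\omega)<\infty$. For an even probability density $k$ with finite matrix $M_k=\int zz'k(z)dz$, put

$$P(k)=\frac14\int(\omega'M_k\omega)^2F(d\omega)+\int k(z)^2z'\Sigma z\,dz,\qquad\lambda=\inf_kP(k).$$

**Theorem 4.3:** *Assume H1–H3, $d\ge3$ and $\int|\omega|^4F(d\omega)<\infty$. Then $\lambda>0$ and*

$$R_n^*\sim\lambda N^{-4/(d+2)}.$$

*The functional $P$ has a unique minimizer. For a positive definite matrix $A$, it has the form*

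$$k_*(z)=\frac{(\lambda-z'Az)_+}{z'\Sigma z}.$$

*With $h=N^{-1/(d+2)}$, the weights $W(u)=k_*(u/h)/f(u)$ satisfy $R_n(W)\sim R_n^*$.*

**Proof:** By Cauchy–Schwarz, every positive semidefinite matrix $M$ satisfies

$$\int(\omega'M\omega)^2F(d\omega)\ge\sigma^{-2}(\operatorname{tr}M\Sigma)^2\ge c(\operatorname{tr}M)^2.\tag{9}$$

Along a minimizing sequence for $P$, both $\int|z|^2k$ and $\int|z|^2k^2$ are therefore bounded. The mass outside radius $t$ is at most $ct^{-2}$, and the mass inside is at most $ct^{(d-2)/2}$. A weak subsequential limit $k_*$ in $L^2(|z|^2dz)$ is thus an even probability density. By Fatou's lemma and weak lower semicontinuity, it minimizes $P$. Hence $\lambda>0$, and strict convexity gives uniqueness.

Define

$$A=\frac14\int(\omega'M_{k_*}\omega)\,\omega\omega'F(d\omega),\qquad\Phi(z)=k_*(z)z'\Sigma z+z'Az.$$

The matrix $A$ is positive definite because $M_{k_*}$ and $\Sigma$ are. Also, $\int\Phi k_*=\lambda$. Differentiating $P(k_*+t(k-k_*))$ at $t=0^+$ gives $\int\Phi k\ge\lambda$ for every bounded, compactly supported even density $k$. Thus $\Phi\ge\lambda$ almost everywhere, with equality where $k_*>0$. This is the stated formula.

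For the lower bound, take $g\in\mathcal G_n$ with $Q_n(g)\sim\Lambda_n$. Restrict it to the ball of radius $r=\Lambda_n^{1/8}$ and normalize. By (4) and (b), the new density, still called $g$, has $Q_n(g)\le(1+o(1))\Lambda_n$.

Uniformly for $|u|\le r$ and $|\omega|\le r^{-1/2}$, we have $1-\cos\omega\cdot u\ge(1-o(1))(\omega\cdot u)^2/2$. The remaining frequencies contribute $o((\operatorname{tr}M_g)^2)$ to $\int(\omega'M_g\omega)^2F(d\omega)$, which is negligible by (9). Since $N^{-1}h^{2-d}=h^4$,

$$Q_n(g)\ge(1-o(1))\,h^4P\big(h^dg(h\,\cdot)\big)\ge(1-o(1))\lambda h^4.$$

For attainment, apply Lemma 4.1 with $\rho=h^2\sqrt L$. Then $G(u)=(1+o(1))h^{-d}k_*(u/h)\mathbf 1_{\{|u|>\rho\}}$, and the inequality $1-\cos t\le t^2/2$ gives $J_n(G)\le(1+o(1))\lambda h^4$. On the support of $G$ we have $U(u)\le ch^4/|u|^2\le c/L$. Moreover, $U\le L^{-2}$ outside a ball of radius $ch^2L=o(h)$, whose $G$-mass tends to zero. Finally, $n\rho^{d+2}=O(h^{d+2}L^{(d+2)/2})=o(h^4)$, because $d\ge3$. □

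**Remark 3:** Suppose also that $C$ is isotropic. Write $\Sigma=s_2I_d$ and $s_4=\int|\omega|^4F(d\omega)$. By uniqueness, $k_*$ is radial, so the optimal weights are proportional to $(|u|^{-2}-h_*^{-2})_+/f(u)$ for some radius $h_*$. The density $K\propto(|z|^{-2}-1)_+$ satisfies

$$\int z_1^2K=\frac{d-2}{d(d+2)},\qquad\int|z|^2K^2=\frac{2(d-2)}{(d+2)v_d}.$$

Minimizing over the radius gives

$$h_*=\Big\{\frac{2d^2(d+2)s_2}{v_ds_4\,nf(0)}\Big\}^{1/(d+2)},\qquad R_n^*\sim\frac{(d-2)s_4h_*^4}{4d^2(d+2)}.$$

For $d=3$, the same two integrals for the spherical Epanechnikov kernel are $1/7$ and $10/(21v_3)$. Under a uniform design, (1) shows that its error at the best bandwidth exceeds $R_n^*$ by the asymptotic factor $(15/7)^{2/5}(25/21)^{4/5}\approx1.56$.

## 5. Application to isotropic models

Under isotropy, the order of $R_n^*$ follows from a minimization in one variable, whatever the smoothness of the process.

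**Corollary 5.1:** *Assume H1–H3, $d\ge2$ and that $C$ is isotropic. Put $\rho=n^{-1/d}$ and $I_n(h)=\int_{\rho<|u|\le h}du/q(u)$. Then*

$$R_n^*\asymp\min_{2\rho\le h\le1}\Big\{b(h)+\frac1{nI_n(h)}\Big\}.$$

**Proof:** For $d\ge2$, the average of $1-\cos\omega\cdot u$ over the directions of $u$ is comparable to $\min(1,|u|^2|\omega|^2)$. Indeed, as a function of $|u||\omega|$, it is continuous, positive away from zero, quadratic at zero and tends to one. Hence $q(u)\asymp\int\min(1,|u|^2|\omega|^2)F(d\omega)$. The right side is nondecreasing in $|u|$, and grows by at most a factor four when $|u|$ doubles.

Let $h$ attain the minimum. The value at $2\rho$ tends to zero, so $b(h)\to0$ and $h\to0$. The density $g=1/(I_n(h)q)$ on $\rho<|u|\le h$ is at most $cn$. By (6), $Q_n(g)\le4b(h)+1/(NI_n(h))$. Dilation by a fixed integer places $g$ in $\mathcal G_n$, and (5) gives the upper bound for $\Lambda_n$.

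Conversely, let $g\in\mathcal G_n$. Averaging over rotations does not increase $Q_n$, so we may take $g$ radial. Let $t$ be a radius enclosing half its mass. The estimate of the spherical average gives $B(g)\ge cb(t)$.

With $\rho_0$ as in (d), the annulus $\rho_0<|u|\le t$ has mass at least $1/4$. Put $h=\max(t,2\rho)$. Since $t\ge\rho_0\asymp\rho$, we have $b(h)\le cb(t)$, and the integral of $1/q$ over the annulus is at most $cI_n(h)$. By Cauchy–Schwarz,

$$Q_n(g)\ge cb(h)+c/(nI_n(h)).$$

Theorem 3.2(i) completes the proof. □

As an example, take the Matérn spectral density, proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Near zero,

$$q(u)\asymp|u|^{\min(2\nu,2)},\qquad b(h)\asymp h^{\min(2\nu,4)},$$

with an extra logarithmic factor in $q$ at $\nu=1$ and in $b$ at $\nu=2$. Substitution in Corollary 5.1 gives Table 1.

*Table 1. Exact order of $R_n^*$ for Matérn covariances.*

| Smoothness | $d=2$ | $d\ge3$ |
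|---|---|---|
| $0<\nu<1$ | $n^{-\nu}$ | $n^{-2\nu/d}$ |
| $\nu=1$ | $\log n/(n\log\log n)$ | $(\log n/n)^{2/d}$ |
| $1<\nu<2$ | $1/(n\log n)$ | $n^{-2\nu/(2\nu+d-2)}$ |
| $\nu=2$ | $1/(n\log n)$ | $n^{-4/(d+2)}(\log n)^{(d-2)/(d+2)}$ |
| $\nu>2$ | $1/(n\log n)$ | $n^{-4/(d+2)}$ |

For the entry $d=2$, $\nu=1$, note that $I_n(h)\asymp\log\{\log(e/\rho)/\log(e/h)\}$. The choice $h=\rho L^{1/4}$ gives the upper bound. For the lower bound, use $b(h)$ when $h\ge\rho L^{1/2}$, and $1/(nI_n(h))$ otherwise.

**Remark 4:** The lower bounds concern nonrandom nonnegative weight functions. They do not cover signed kernels, bandwidths computed from the same sample, or weights such as those of kriging, which use the joint configuration of the locations. When (2) fails, we determine the order of $R_n^*$ but not its constant.

## Appendix A. Inequalities for weighted averages

### A.1. *Proof of Lemma 3.3*

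Write $W_i=W(X_i)$ and $a(u)=\mathrm E[p_1\mid X_1=u]$, so that $g=naf\le nf$. By exchangeability, $\int g=1$ and $\mathrm Ee=\int gY$.

The variables $\mathrm E[e\mid X_i]-\mathrm Ee$ are projections of $e$ on mutually orthogonal subspaces of centred variables. Hence

$$R\ge B(g)+n\,\mathrm{Var}\,\mathrm E[e\mid X_1].$$

Put $S'=\sum_{i\ge2}W_i$ and $T'=\sum_{i\ge2}W_iY_i$. Then

$$\mathrm E[e\mid X_1]=a(X_1)Y_1+\zeta(W_1),\qquad\zeta(w)=\mathrm E\frac{T'}{w+S'}.$$

Since $n\,\mathrm{Var}\{a(X_1)Y_1\}=V_n(g)-B(g)/n$, the triangle inequality gives

$$\sqrt{(1-1/n)J_n(g)}\le\sqrt R+\sqrt{n\,\mathrm{Var}\,\zeta(W_1)}.\tag{A1}$$

For $w>w'$, Cauchy–Schwarz yields

$$\|\zeta(w')-\zeta(w)\|^2=\Big\|\mathrm E\Big[\frac{w-w'}{w+S'}\,\frac{T'}{w'+S'}\Big]\Big\|^2\le\mathrm E\Big(\frac w{w+S'}\Big)^2\ \mathrm E\Big\|\frac{T'}{w'+S'}\Big\|^2.$$

Integrate over $w>w'$, with $w$ and $w'$ independent and distributed as $W_1$. The left side becomes $\mathrm{Var}\,\zeta(W_1)$. Dropping the restriction on the right gives

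$$n\,\mathrm{Var}\,\zeta(W_1)\le\kappa\,\mathrm E\|e-p_1Y_1\|^2.$$

By exchangeability, $\mathrm E\langle e,p_1Y_1\rangle=R/n\geq0$. Using $p_1^2\le p_1$ and (3),

$$\mathrm E\|e-p_1Y_1\|^2\le R+\frac1n\int gq\le R+\frac{2\sigma\sqrt R}n.$$

Together with (A1), this proves the first inequality.

Clearly $\kappa\le1$. For the other bound, rescale $W$ so that $1$ is a median of $S'$. Put $w_i=\min(W_i,1)$ and $\delta=\delta_n(g)=n\mathrm Ea(X_1)^2$. Then

$$a(X_1)\ge\frac{W_1}{2(W_1+1)}\ge\frac{w_1}4,$$

so $n\mathrm Ew_1^2\le16\delta$. The sum $S''=\sum_{i\ge2}w_i$ has variance at most $16\delta$, and $\mathrm P(S''\ge1)\ge1/2$. Comparing two independent copies gives

$$\mathrm P(S''<1/2)\le8\,\mathrm{Var}\,S''\le128\delta.$$

When $S''\ge1/2$, we have $p_i\le2w_i$ for every $i$. Hence $\kappa\le128\delta+4n\mathrm Ew_1^2\le192\delta$. □

### A.2. *Proof of Lemma 3.4*

Put $U_i=W(X_i)/n$, $S=\sum_iU_i$ and $T=\sum_iU_iY_i=Se$. For every $S\ge0$,

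$$1=S^2\int_0^{2s_0}s\exp(-sS)\,ds+(1+2s_0S)\exp(-2s_0S).$$

Multiply by $\|e\|^2\le4\sigma^2$. The last term of the identity is at most $2\exp(-s_0S)$, so

$$R_n(W)\le\int_0^{2s_0}s\,\mathrm E\big[\|T\|^2\exp(-sS)\big]ds+8\sigma^2\varphi(s_0)^n,$$

where $\varphi(s)=\mathrm E\exp(-sU_1)\le\exp(-\Psi(s)/n)$. Expanding $\|T\|^2$ and using independence,

$$\mathrm E\big[\|T\|^2\exp(-sS)\big]\le\varphi(s)^{n-2}\Big\{V_n(G)+\big\|n\mathrm E[U_1Y_1\exp(-sU_1)]\big\|^2\Big\}.$$

The last norm is at most

$$\sqrt{B(G)}+sn\,\mathrm E\big[U_1^2\|Y_1\|\big]\le\sqrt{B(G)}+s\sqrt{\delta V_n(G)}.$$

The expression in braces is therefore at most $J_n(G)(1+s\sqrt\delta)^2$. This proves the inequality.

For the final assertion, note that $\Psi(s)\ge s\int G-s^2\delta/2$. The integrand, extended by zero beyond $2s_0$, thus has upper limit at most $s\exp(-s)$. The assumed lower bound on $\Psi$ provides an integrable majorant, and the reverse Fatou lemma applies. □

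### A.3. *Proof of Lemma 4.1*

Let $e^\circ$ be the prediction error for the weights $G/f$. If no location lies in $|u|\le\rho$, then $e=e^\circ$. Otherwise, $e$ is a convex combination of $e^\circ$ and of the vectors $Y_i$ with $|X_i|\le\rho$, each of norm at most $c\rho$. The second case has probability $O(n\rho^d)$. Hence

$$\sqrt{R_n(W)}\le\sqrt{R_n(G/f)}+c\sqrt{n\rho^{d+2}}.$$

For the weights $G/f$, we have $\delta_n(G)\le\sup U\to0$. For $s\le L^2$,

$$\Psi(s)\ge\frac s2\int_{\{sU\le1\}}G\ge\frac s4.$$

Lemma 3.4, with $s_0=L^2/2$, now gives $R_n(G/f)\le(1+o(1))J_n(G)+8\sigma^2\exp(-L^2/8)$. The last term is $O(n^{-2})$. □
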